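# The Price of Faithful Privacy Wrappers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privacy wrapper imposes differential privacy on an untrusted script. We call it *faithful* if every answer is the script's value on an actual subset of the data, plus independent noise from a predetermined distribution. Kohli and Laskowski's TAHOE is faithful. For a claimed $\ell_1$ sensitivity of 1, it removes $O(L/\epsilon)$ individuals and adds noise of scale $O(L/\epsilon^2)$, where $L=\ln(1/\delta)$. We construct a faithful wrapper for $k$-dimensional scripts that removes $O(L/\epsilon)$ individuals and adds noise of scale $O(\sqrt{L\ln(2k/\epsilon)}/\epsilon)$. We also prove that, with $O(L/\epsilon)$ removals, scale $\Omega(\sqrt L/\epsilon)$ is necessary. The lower bound assumes independent noise coordinates, an infinite data alphabet, sufficiently small $\delta\le\epsilon^4$, and a dimension and dataset size that are at least a large multiple of $L/\epsilon$. Without faithfulness, scale $O(1/\epsilon)$ suffices in every dimension.

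## KEYWORDS

Differential Privacy, Untrusted Code, Black Box, Lower Bounds

## 1 INTRODUCTION

Suppose a researcher sends a script to a data holder, together with a claim that no individual changes its output by much. The data holder runs the script inside a privacy wrapper and returns a vector. The researcher never sees the data, and so may not know whether the claim held on it. They would like to be able to interpret the vector either way.

Kohli and Laskowski [9] offer such an interpretation as one of three defining properties of their wrapper, TAHOE. Any vector it returns equals $R(S)+Z$, where $R$ is the script, $S$ is a subset containing nearly all of the data, and $Z$ is noise with a known distribution. Error bars computed from $Z$ therefore cover, with the advertised probability, a value that the script really produced. We call this property *faithfulness*. Later work reduced the noise for real-valued scripts, but did not require faithfulness [10]. This leads to the question we study:

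> How little noise can a privacy wrapper add, if it must remain faithful to a vector-valued script?

### 1.1 Considerations for Faithful Wrappers

Write $L=\ln(1/\delta)$, and scale the script so that its claimed $\ell_1$ sensitivity is 1. When the claim fails on a dataset, it may still hold on many different subsets, each omitting about $L/\epsilon$ individuals. The values of these subsets can be about $L/\epsilon$ apart. TAHOE adds enough noise to hide this whole distance, which gives scale $L/\epsilon^2$.

An unrestricted wrapper can blend the competing values. A faithful wrapper must choose one, so its output distribution is a mixture of shifts of $Z$. To use less noise, it must make the mixtures for neighboring datasets indistinguishable even when their components are easy to tell apart.

### 1.2 Motivating Our Approach

*1.2.1 Round a noisy estimate to a subset.* Our wrapper first draws a secret estimate from the upper envelope of densities centered at the candidate values. It then rounds the estimate to the subset that best explains it, and adds fresh noise to that subset's value. Rounding is discontinuous, and the rounded value is not private. However, the rounding map is the gradient of a convex function, and that function changes very little between neighboring datasets. We show that Gaussian noise turns this closeness into differential privacy.

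*1.2.2 Make every acceptable subset revealing.* For the lower bound, we write a script that answers only after a block of special entries has been largely removed. The blocks that it accepts encode sign vectors correlated with the rest of the data. The wrapper must sometimes answer, because the dataset is close to one on which the sensitivity claim is true. Each time it does, faithfulness forces it to expose a correlated vector.

### 1.3 Summary of Results

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$, and scripts take values in $\mathbb R^k$. Every row of Table 1 concerns wrappers that remove $O(L/\epsilon)$ individuals.

**Table 1: Noise per coordinate for claimed $\ell_1$ sensitivity 1**

| Wrapper | Faithful | Noise scale |
|---|---|---|
| TAHOE [9, 10] | yes | $O(L/\epsilon^2)$ |
| ERIE (Theorem 1) | yes | $O(\sqrt{L\ln(2k/\epsilon)}/\epsilon)$ |
| Lower bound (Theorem 2) | yes | $\Omega(\sqrt L/\epsilon)$ |
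| Envelope (Proposition 2) | no | $O(1/\epsilon)$ |

Our wrapper ERIE (**E**stimate, **R**ound, **I**nspect, **E**xecute) is private for every script. When the sensitivity claim holds on the dataset and its large subsets, ERIE always answers and removes nobody.

The lower bound applies to any noise with independent coordinates. It assumes an infinite alphabet, sufficiently small $\delta\le\epsilon^4$, and $N,k\ge CL/\epsilon$, where $N$ is the dataset size and $C$ is a constant. In this range, the two bounds for faithful wrappers differ by a factor $O(\sqrt{\ln(L/\epsilon)})$ whenever $k$ is polynomial in $L/\epsilon$. We do not close this remaining gap. The last row, a simple adaptation of known techniques, shows that the factor $\sqrt L$ is caused by faithfulness.

## 2 RELATED WORKS

Three lines of work bear on our question. We refer to them as subset selection, extension, and fingerprinting.

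In the subset selection approach, a wrapper finds a subset on which the script is well behaved and perturbs its value. TAHOE [9] does this using a form of propose-test-release [5]. Ghazi et al. [7] apply the same pattern to general mechanisms, and we borrow their form of the randomized threshold. Linder, Raskhodnikova, Smith, and Steinke [10] analyze a variant of TAHOE with noise scale $\Theta(L/\epsilon^2)$. This is the best earlier bound we know for faithful wrappers in high dimension. All of these analyses make any two candidate subsets indistinguishable, which ours avoids.

In the extension approach, the script or mechanism is replaced by a better behaved one. The Subset-Extension wrapper of [10] attains scale $O(1/\epsilon)$ for real-valued scripts by averaging over several subsets. The lower bounds in that paper concern removals and script executions. For noise, it cites the white-box bound $\Omega(1/\epsilon)$. Afzali, Ashtiani, and Smith [1] treat vector-valued scripts with a finite range and no sensitivity claim. They return a point in the convex hull of the values on large subsets, with a number of removals that is polynomial in the dimension.

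Borgs, Chayes, Smith, and Zadik [2] extend purely private mechanisms by normalizing an envelope of densities. Both our secret estimate and Proposition 2 use their idea, which is also related to Shtarkov's normalized maximum likelihood [12]. Controlling a random maximizer by integration by parts is familiar from the Steiner point and its use in chasing convex bodies [3]. That argument controls the maximizer's mean, whereas we need multiplicative control of its entire smoothed distribution.

In the fingerprinting approach, one shows that an output correlated with the sum of the data reveals who contributed to it [4, 6]. Steinke and Ullman [13] obtained a factor $\sqrt L$ in this way for releasing marginals. Our test is of the same kind. The additional step is a script that forces a faithful wrapper to release a correlated output.

## 3 PRELIMINARIES

We use the model of [9]. A *dataset* is a multiset of $N$ entries from an alphabet $\mathbb D$, where $N$ is public. *Neighbors* differ by the replacement of one entry. A *script* $R$ maps finite multisets to $\mathbb R^k\cup\{\perp\}$. A wrapper $W$ *imposes $(\epsilon,\delta)$-differential privacy* if
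$$\mathbb P(W(D,R)\in E)\le e^\epsilon\,\mathbb P(W(D',R)\in E)+\delta$$
for all scripts $R$, neighbors $D,D'$, and measurable sets $E$.

The *depth* of $S\subseteq D$ is $j(S)=N-|S|$. We use the Lipschitz form of stability, as in [10]. Let $B<N$.

**Definition 1.** (Stability) A multiset $S$ is *$B$-stable* if, whenever $X'\subseteq X\subseteq S$ and $|X'|\ge N-B$, both $R(X)$ and $R(X')$ are real vectors and $\|R(X)-R(X')\|_1\le|X|-|X'|$.

Subsets of stable sets are stable, and sets smaller than $N-B$ are stable vacuously.

**Definition 2.** (Faithful Wrapper) Let $Z$ be a random vector whose distribution does not depend on $D$ or $R$. A wrapper is *faithful with depth $B$ and noise $Z$* if the following hold.

1. On every input, it either returns $\perp$, or chooses a subset $S\subseteq D$ with $j(S)\le B$ and $R(S)\ne\perp$ and returns $R(S)+Z$. The noise is independent of these choices.
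2. If $D$ is $B$-stable, it returns $\perp$ with probability at most $1/2$.

It is *exact* if it always chooses $S=D$ when $D$ is $B$-stable.

In the notation of [9], TAHOE meets this definition with $\alpha=\epsilon/5$, depth $B=2M+1=O(L/\epsilon)$, and Laplace scale $2B/\alpha$.

We write $\|\cdot\|$ for the Euclidean norm and $G$ for a standard Gaussian vector in $\mathbb R^k$, independent of all other variables. The density of $sG$ is $\gamma_s$, and $\gamma=\gamma_1$. We use the following form of Gaussian concentration.

**Lemma 1.** [11] *For every measurable $A\subseteq\mathbb R^k$, $\mathbb E\exp(\operatorname{dist}(G,A)^2/4)\le1/\mathbb P(G\in A)$.*

## 4 ALGORITHM DESCRIPTION: ERIE

ERIE uses the following parameters, whose constants are not optimized:
$$\ell=\ln(27/\delta),\quad \eta=\epsilon/280,\quad m=\lceil2\ell/\epsilon\rceil,\quad M=6m+4,\quad B=2M,$$
$$T=\sqrt{8\ln(k/\eta)},\quad a=\eta/(4T),\quad \Lambda=401\ell,\quad \sigma=\sqrt{2000\Lambda}.$$

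### 4.1 Candidates and Penalties

A *candidate* of $D$ is a $B$-stable subset of depth at most $M$. For each candidate $S$, put $x_S=aR(S)$. Define the *penalty*
$$c_D(x)=\min_{S\text{ a candidate of }D}\big(\eta\,j(S)+2T\|x-x_S\|_1\big).$$

**Lemma 2.** *Let $D,D'$ be neighbors, at least one of which has a stable subset of depth at most $2m$. There is a point $x_0$ such that, for all $x$ and both $c\in\{c_D,c_{D'}\}$,*
$$\big|c(x)-2T\|x-x_0\|_1\big|\le\ell,\qquad |c_D(x)-c_{D'}(x)|\le2\eta .$$
*If $D$ is stable, then $S=D$ is the only minimizer in the definition of $c_D(x)$, for every $x$.*

Proof. Intersecting the given stable subset with the other dataset yields a common candidate $S_0$ of depth $j_0\le2m+1$. Let $x_0=x_{S_0}$. Take a candidate $S$ of either dataset, with depth $j$. Then $S\cap S_0$ has depth at most $j+j_0\le B$. Comparing both $S$ and $S_0$ with this intersection gives $\|R(S)-R(S_0)\|_1\le j+j_0$.

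Since $2Ta=\eta/2$, the term of $S$ in the penalty is at least
$$2T\|x-x_0\|_1+\eta(j-j_0)/2 .$$
The term of $S_0$ equals $2T\|x-x_0\|_1+\eta j_0$. As $\eta j_0\le\ell$, the first inequality follows.

The same comparison shows that a minimizer has $j\le3j_0\le M-1$. Its intersection with the other dataset is therefore a candidate there, with a term that is larger by at most $\eta+\eta/2$. This proves the second inequality. If $D$ is stable, repeat the comparison among its own candidates with $S_0=D$ and $j_0=0$. □

### 4.2 The Wrapper

**Algorithm 1: ERIE**

**Input:** Dataset $D$ of size $N>B$, script $R$, parameters $\epsilon,\delta$.

1. (*Test*) Draw $r\in\{0,\dots,2m\}$ with probability proportional to $e^{-\epsilon|r-m|/2}$. If $D$ has no stable subset of depth at most $r$, return $\perp$.
2. (*Estimate*) Draw $Y$ with density proportional to $\max_{x\in\mathbb R^k}\exp(-\|y-x\|^2-c_D(x))$.
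3. (*Round*) Let $X$ attain this maximum at $y=Y$. Let $S$ be a candidate attaining $c_D(X)$.
4. (*Inspect*) If $\|Y-X\|_\infty\ge T$, reject the draw and go back to Step 2.
5. (*Execute*) Return $R(S)+(\sigma/a)G$.

The maximizers in Step 3 are, up to scaling, subgradients of a finite convex function of $y$. So $X$ is almost surely unique.

The point $X$ minimizes $\|Y-x\|^2+2T\|x-x_S\|_1$. Hence $|Y_i-X_i|=T$ in every coordinate where $X$ differs from $x_S$. An accepted draw therefore has $X=x_S$, and the returned vector is $(X+\sigma G)/a$.

## 5 PRIVACY ANALYSIS OF ERIE

**Theorem 1.** *For every $k\ge1$ and $N>B$, ERIE imposes $(\epsilon,\delta)$-differential privacy. It is an exact faithful wrapper with depth $B=O(L/\epsilon)$, and it runs $R$ only on subsets of depth at most $B$. Its noise has independent Gaussian coordinates with standard deviation*
$$\sigma/a=O\big(\sqrt{L\ln(2k/\epsilon)}/\epsilon\big).$$

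We first outline the argument. We split the estimate into two copies and condition on the first, which confines $X$ to a small set. On that set, $X$ is the gradient of a convex function of the second copy, and the proposition below applies. Finally, we account for rejected draws and for Step 1.

**Proposition 1.** *Let $K=-K$ be compact and convex, with support function $h(y)=\max_{u\in K}\langle u,y\rangle$. Suppose that $\Lambda\ge1$, $\mathbb Ee^{4h(G)}\le e^\Lambda$, and $\sigma^2=2000\Lambda$. Call a convex function $\varphi:\mathbb R^k\to\mathbb R$ admissible if all its subgradients lie in $K$. For such $\varphi$, let $Y$ have density proportional to $e^\varphi\gamma$, and put $U=\nabla\varphi(Y)$ and $p_\varphi(E)=\mathbb P(U+\sigma G\in E)$. For every measurable $E$:*

*(a) If $\varphi_0,\varphi_1$ are admissible and $\sup|\varphi_1-\varphi_0|\le\omega$, then*
$$p_{\varphi_1}(E)+e^{-\Lambda}\le e^{66\omega}\big(p_{\varphi_0}(E)+e^{-\Lambda}\big).$$

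*(b) For every $T>0$,*
$$\mathbb P(\|Y-U\|_\infty\ge T,\ U+\sigma G\in E)\le16ke^{-T^2/2}\big(p_\varphi(E)+e^{-\Lambda}\big).$$

Proposition 1 is proved in the Appendix.

Proof of Theorem 1. A stable dataset always passes Step 1, so faithfulness and exactness follow from Lemma 2. Inequality (3) below shows that the loop terminates almost surely.

For privacy, fix neighbors $D,D'$. If neither has a stable subset of depth at most $2m$, both yield $\perp$. Otherwise Lemma 2 applies, and we translate so that $x_0=0$.

Consider one execution of Steps 2 and 3, with either penalty $c$. Put $Y_1=Y+W$ and $Y_2=Y-W$ for an independent $W\sim\mathcal N(0,I/2)$. The pair $(Y_1,Y_2)$ has density proportional to
$$\max_x\ \gamma(y_1-x)\,\gamma(y_2-x)\,e^{-c(x)},\tag{1}$$
and $X$ attains this maximum. Define
$$\Psi(w)=\tfrac12\sum_i(|w_i|-T/2)_+^2,\qquad V(y)=\{x:\Psi(y-x)+T\|x\|_1\le4\ell\},$$
$$K=\{w:\|w\|_1\le8\ell/T,\ \|w\|^2\le48\ell\}.$$

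**Lemma 3.** *We have $\mathbb P(X\notin V(Y_1))\le e^{-\ell}$. For every $y$, $V(y)-V(y)\subseteq K$. The support function of $K$ satisfies $\mathbb Ee^{4h(G)}\le e^\Lambda$.*

Proof. Let $\hat\gamma=\gamma e^\Psi$. Its logarithm is $(T/2)$-Lipschitz in the $\ell_1$ norm. Integrating each coordinate gives $\int\hat\gamma\le(1+e^{-T^2/8})^k\le e$.

The integral of (1) is at least $e^{-c(0)}\ge e^{-\ell}$. Using $c(x)\ge2T\|x\|_1-\ell$,
$$\mathbb Ee^{\Psi(Y_1-X)+T\|X\|_1}\le e^{2\ell}\iint\max_x\ \hat\gamma(y_1-x)\hat\gamma(y_2-x)e^{-T\|x\|_1}\le e^{2\ell}\Big(\int\hat\gamma\Big)^2\le e^{3\ell}.$$
Markov's inequality gives the first claim.

Let $w$ be a difference of two points of $V(y)$. Then $\|w\|_1\le8\ell/T$. Also $|w_i|\le T+v_i$ for a vector $v$ with $\|v\|\le2\sqrt{8\ell}$. Hence
$$\|w\|^2\le8\ell+\|v\|\|w\|\le24\ell+\|w\|^2/2,$$
so $w\in K$.

Finally, $h(g)\le4\ell+\sqrt{96\ell\,\Psi(g)}$. Thus $4h\le400\ell+\Psi$, and $\mathbb Ee^{4h(G)}\le e^{400\ell+1}$. □

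*A single draw.* Define a *truncated draw* by restricting the maximum in (1) to $x\in V(y_1)$, with value 0 if that set is empty. Truncation can only decrease (1). It changes neither (1) nor its maximizer on the event $X\in V(Y_1)$. Therefore the original and truncated distributions of $(Y_1,Y_2,X)$ are within total variation distance $e^{-\ell}$.

Condition a truncated draw on $Y_1=y_1$, and choose $x_*\in V(y_1)$. Then $Y_2-x_*$ has density proportional to $e^\varphi\gamma$, and $X-x_*=\nabla\varphi(Y_2-x_*)$, where
$$\varphi(y)=\max_{x\in V(y_1)}\Big(\langle y,x-x_*\rangle-\tfrac12\|x-x_*\|^2-\tfrac12\|y_1-x\|^2-c(x)\Big).$$
This function is admissible by Lemma 3. By Lemma 2, its versions for $D$ and $D'$ differ by at most $2\eta$, and the two truncated densities of $Y_1$ are within a factor $e^{4\eta}$.

Let $P,P'$ be the distributions of $X+\sigma G$ for an untruncated draw on $D,D'$. Apply Proposition 1(a), average over $y_1$, and undo the truncation. This gives
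$$P(E)\le e^{136\eta}\big(P'(E)+3e^{-\ell}\big).\tag{2}$$

*Rejected draws.* Rejection implies $\|Y_i-X\|_\infty\ge T$ for $i=1$ or $i=2$. These two cases are symmetric in (1). Proposition 1(b), again applied to the truncated draw, gives
$$\mathbb P(\text{reject},\ X+\sigma G\in E)\le2e^{-\ell}+32ke^{-T^2/2}\big(P(E)+2e^{-\ell}\big)\le\eta P(E)+3e^{-\ell}.\tag{3}$$
The same holds for $D'$.

Let $A,A'$ be the distributions of $X+\sigma G$ conditioned on acceptance. We have
$$A(E)=\mathbb P(\text{accept},\ X+\sigma G\in E)+\mathbb P(\text{reject})A(E).$$
So (3) yields $(1-\eta)A(E)\le P(E)+3e^{-\ell}$ and $(1-\eta)P'(E)\le A'(E)+3e^{-\ell}$. Combining these with (2),
$$A(E)\le e^{140\eta}\big(A'(E)+9e^{-\ell}\big)\le e^{\epsilon/2}A'(E)+15e^{-\ell}.\tag{4}$$

*The test.* Let $\pi,\pi'$ be the probabilities of passing Step 1. The least depth of a stable subset differs by at most 1 between neighbors, since we may intersect such a subset with the other dataset. Consecutive values of $r$ have probabilities within a factor $e^{\epsilon/2}$, and each endpoint has probability at most $e^{-\ell}$. Hence
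$$\pi\le e^{\epsilon/2}\pi'+e^{-\ell},\qquad 1-\pi\le e^{\epsilon/2}(1-\pi')+e^{-\ell}.$$
By (4), $\pi A(E)\le e^\epsilon\pi'A'(E)+26e^{-\ell}$. Including the outcome $\perp$, the additive error is at most $27e^{-\ell}=\delta$. □

If faithfulness is dropped, the same penalties give a much simpler wrapper.

**Proposition 2.** *Replace Steps 2–5 by drawing $X$ with density proportional to $e^{-c_D}$ and returning $X/a$. This wrapper imposes $(\epsilon,\delta)$-differential privacy. On a $B$-stable dataset it returns $R(D)$ plus independent Laplace noise of scale $560/\epsilon$ in each coordinate.*

Proof. Whenever Lemma 2 applies, the two normalized densities are within a factor $e^{4\eta}$. So (4) holds, and the analysis of the test is unchanged. On a stable dataset, $c_D(x)=2T\|x-aR(D)\|_1$, which gives scale $1/(2Ta)=560/\epsilon$. □

## 6 NOISE ANALYSIS OF FAITHFUL WRAPPERS

We now show that faithful wrappers of comparable depth cannot match Proposition 2. The result does not assume exactness, and it places no limit on how the wrapper examines the script.

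**Theorem 2.** *For every $b\ge1$ there are constants $c,C,\delta_0>0$ with the following property. Let $\mathbb D$ be infinite, $\delta\le\min(\delta_0,\epsilon^4)$, and $N,k\ge CL/\epsilon$. Suppose a faithful wrapper with depth at most $bL/\epsilon$ imposes $(\epsilon,\delta)$-differential privacy, and its noise $Z$ has independent coordinates. Then*
$$\mathbb E\|Z\|_1\ge c\,k\sqrt L/\epsilon .$$

The notation of this section is independent of Sections 4 and 5. Increasing the depth weakens both conditions of Definition 2, so we may take it to be $B=\lceil bL/\epsilon\rceil$. Set
$$d=\lfloor L/(8\epsilon)\rfloor,\quad n=1024B,\quad k_0=400n,\quad J=\lceil8B/d\rceil,\quad q=\lceil2^{2J(1+k_0/d)}\rceil,$$
$$\kappa=\epsilon\sqrt{32/L},\qquad \lambda=\frac{d}{32Jk_0\kappa}.$$
For small $\delta_0$ we have $\kappa\le1/4$ and $B/d\le32b$. Thus $J$, $q$ and $k_0/d$ are bounded in terms of $b$, and $\lambda=\Omega_b(\sqrt L/\epsilon)$. Choose $C$ so that $N\ge n+dq$ and $k\ge2k_0$.

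### 6.1 The Script

We use three kinds of entries:

- *rows* $(j,g)$, with $j\in[n]$ and $g\in\{\pm1\}^{k_0}$;
- *tokens*, indexed by $[d]\times[q]$;
- a *blank*.

For $\mathbf g=(g_1,\dots,g_n)$, the dataset $D(\mathbf g)$ consists of the rows $(j,g_j)$, one copy of every token, and enough blanks to reach size $N$. Call $\mathbf g$ *typical* if
$$\Big\|\sum_jg_j\Big\|_1\ge\frac{k_0\sqrt n}{2}\qquad\text{and}\qquad\Big\|\sum_{j\in I}g_j\Big\|_1\le\frac{k_0\sqrt n}{8}\quad\text{whenever }|I|\le2B.$$

**Lemma 4.** *A uniformly random $\mathbf g$ is typical with probability at least $1-2\delta$.*

The proof is in the Appendix.

Assign to each $v\in\{\pm1\}^{k_0}$ a word in $[q]^d$, so that distinct words agree in at most $d/(2J)$ positions. A greedy choice succeeds, because each word excludes at most $2^dq^{d-d/(2J)}\le q^d2^{-k_0}$ words. View the word of $v$ as a set $A_v$ of $d$ tokens.

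Call $v$ *active* for $S$ if $|A_v\setminus S|>d/2$. If at most $2B$ tokens are missing from $S$, then fewer than $J$ vectors are active. Indeed, $J$ active vectors would account for more than $Jd/2-\binom J2d/(2J)\ge2B$ missing tokens.

Let $\rho_v(S)$ be the least number of rows of $D(\mathbf g^*)$ missing from $S$, over all typical $\mathbf g^*$ with $\operatorname{sign}(\sum_jg_j^*)=v$. Here $\operatorname{sign}(0)=1$, and an empty minimum is $\infty$. Define
$$w_v(S)=\Big(|A_v\setminus S|-\frac d2\Big)_+\Big(1-\frac{\rho_v(S)}{2B}\Big)_+,\qquad u(S)=\frac{\sum_vw_v(S)\,v}{\sum_vw_v(S)}.$$
The script returns $\perp$ if all weights vanish. Otherwise
$$R(S)_i=\lambda\arcsin\big(2\kappa\,u(S)_i\big)\quad\text{for }i\le k_0,$$
and its other coordinates are zero.

**Lemma 5.** *Let $\mathbf g$ be typical.*

*(a) If $S\subseteq D(\mathbf g)$ and $R(S)\ne\perp$, then $\langle u(S),\sum_jg_j\rangle\ge k_0\sqrt n/4$.*

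*(b) Some $B$-stable dataset is obtained from $D(\mathbf g)$ by replacing $d$ entries.*

Proof. For (a), suppose $w_v(S)>0$. Then $v=\operatorname{sign}(\sum_jg_j^*)$ for a typical $\mathbf g^*$ that differs from $\mathbf g$ in fewer than $2B$ rows. Since both are typical,
$$\Big\langle v,\sum_jg_j\Big\rangle\ge\frac{k_0\sqrt n}2-2\cdot\frac{k_0\sqrt n}8 .$$
The vector $u(S)$ is a convex combination of such $v$.

For (b), let $v=\operatorname{sign}(\sum_jg_j)$, and replace the tokens of $A_v$ by blanks. Consider subsets of this dataset with depth at most $B$. Each has $w_v\ge d/4$, and each is missing at most $B+d\le2B$ tokens.

Take two such subsets that differ by one deletion. Only vectors active for the smaller subset can have nonzero weight, and each weight changes by at most 1. The normalized weights therefore change by at most $2J/(d/4)$ in $\ell_1$ norm. So $u$ changes by at most $8Jk_0/d$ in $\ell_1$ norm. On $[-1,1]$, the map $t\mapsto\lambda\arcsin(2\kappa t)$ has Lipschitz constant at most $4\kappa\lambda=d/(8Jk_0)$. Thus $R$ changes by at most 1. □

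### 6.2 The Membership Test

Proof of Theorem 2. We show that fewer than $k_0$ coordinates satisfy $\mathbb E|Z_i|\le\lambda/2$. This gives $\mathbb E\|Z\|_1\ge k\lambda/4$, as required. Suppose otherwise, and relabel so that the first $k_0$ coordinates satisfy this bound.

Run the wrapper on $D(\mathbf g)$ for a uniformly random $\mathbf g$. If $\mathbf g$ is typical, Lemma 5(b) and $d$ applications of privacy show that the wrapper answers with probability at least
$$e^{-\epsilon d}/2-d\delta\ge\delta^{1/8}/4 .$$
Here we used $\delta\le\epsilon^4$ and took $\delta_0$ small. Let $p$ be the probability that $\mathbf g$ is typical and the wrapper answers. Then $p\ge\delta^{1/8}/8$.

*Converting the answer to signs.* Let $\chi_i=\mathbb Ee^{\mathrm iZ_i/\lambda}$, so $|\chi_i|\ge1/2$. Given an answer $z$, draw independent signs $s_i$, for $i\le k_0$, with means
$$\operatorname{Im}\big(e^{\mathrm iz_i/\lambda}/(2\chi_i)\big)\in[-1,1].$$
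Conditional on $\mathbf g$ and the chosen subset $S$, these signs are independent, with means $\frac12\sin(R(S)_i/\lambda)=\kappa\,u(S)_i$.

Put $\tau=\sqrt{L/(32k_0)}$, so that $\tau\le1/2$ and $\tau\kappa\sqrt{k_0}=\epsilon$. Define
$$F_j=\prod_{i\le k_0}(1+\tau s_ig_{j,i}),\qquad \bar F_j=\min(F_j,\delta^{-1/2}).$$
Both are set to zero if the wrapper returns $\perp$.

*When row $j$ is present.* Condition on a typical $\mathbf g$ and a chosen subset $S$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the conditional mean $\mu_j$ of $F_j$ satisfies
$$\mu_j\ge r_j:=1+\tau\kappa\langle u(S),g_j\rangle-\epsilon^2 .$$
By Lemma 5(a), the average of the $r_j$ is at least $1+5\epsilon-\epsilon^2\ge1+4\epsilon$. Also $r_j\le1+\epsilon\sqrt{k_0}=O_b(\sqrt L)$.

Each factor of $F_j$ has mean at least $1/2$ and variance at most $\tau^2$. So the conditional second moment of $F_j$ is at most $\mu_j^2e^{4\tau^2k_0}=\mu_j^2\delta^{-1/8}$. If $r_j>0$, apply $\min(t,\delta^{-1/2})\ge t-\delta^{1/2}t^2$ to $t=F_jr_j/\mu_j\le F_j$. For small $\delta_0$, the conditional mean of $\bar F_j$ is then at least
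$$r_j-r_j^2\delta^{3/8}\ge r_j-\delta^{1/4}\ge r_j-\epsilon .$$
The bound $r_j-\epsilon$ is trivial if $r_j\le0$. Therefore
$$\frac1n\sum_j\mathbb E\bar F_j\ge(1+3\epsilon)p.\tag{5}$$

*When row $j$ is replaced.* Replace $g_j$ in the dataset by an independent copy, but keep the original $g_j$ in the formula for $F_j$. The output is now independent of $g_j$. So the mean of $F_j$ equals the probability of an answer, which is at most $p+2\delta$ by Lemma 4.

The two datasets are equal or neighbors, and $0\le\bar F_j\le\delta^{-1/2}$. In the original experiment, privacy therefore gives
$$\mathbb E\bar F_j\le e^\epsilon(p+2\delta)+\delta^{1/2}\le(1+2\epsilon)p+7\delta^{1/2}.\tag{6}$$

Together, (5) and (6) imply $\epsilon p\le7\delta^{1/2}$. But $\epsilon p\ge\delta^{3/8}/8$, which is a contradiction for small $\delta_0$. □

## 7 DISCUSSION

TAHOE's noise can be reduced without giving up the interpretation of its answers. Under the hypotheses of Theorem 2, the largest possible reduction is a factor of order $\sqrt L/\epsilon$. ERIE achieves this up to a factor of order $\sqrt{\ln(2k/\epsilon)}$.

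ERIE is a feasibility result, and its constants are large. Like TAHOE, it may execute the script on $N^{O(L/\epsilon)}$ subsets. We leave open whether the logarithmic gap can be removed, and whether the lower bound extends to noise with dependent coordinates. We also do not determine the optimal noise when many more than $L/\epsilon$ individuals may be removed.

## APPENDIX

### Proof of Proposition 1

Put $s^2=1000\Lambda=\sigma^2/2$ and $\xi=Y-U$. Every $u\in K$ satisfies $e^{8\|u\|^2}=\mathbb Ee^{4\langle u,G\rangle}\le e^\Lambda$, so $\|u\|^2\le\Lambda/8$.

When discussing a single admissible function, we may normalize it so that $\varphi(0)=0$. Then $|\varphi|\le h$, and $\mathcal Z:=\mathbb Ee^{\varphi(G)}\ge1$ by Jensen's inequality. In particular, $\mathbb Ee^{h(Y)}\le e^\Lambda$.

Let $f$ be the density of $U+sG$. We compare it with the envelope
$$Q(z)=\gamma_s(z)\,\mathcal Z^{-1}\,\mathbb Ee^{\varphi(G+z/s^2)} .$$

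**Lemma 6.** *For all $v,z\in\mathbb R^k$, $\mathbb E\big[e^{\langle v,\xi\rangle}\gamma_s(z-U)\big]\le e^{\|v\|^2/2}Q(z)$. In particular, $f\le Q$.*

Proof. Put $\theta=z/s^2$. Since $\gamma_s(z-U)\le\gamma_s(z)e^{\langle\theta,U\rangle}$, the left side is at most
$$\frac{\gamma_s(z)}{\mathcal Z}\int e^{\varphi(y)+\langle\theta-v,\nabla\varphi(y)\rangle+\langle v,y\rangle}\gamma(y)\,dy\le\frac{\gamma_s(z)}{\mathcal Z}\int e^{\varphi(y+\theta-v)+\langle v,y\rangle}\gamma(y)\,dy,$$
by convexity. Substituting $y+v$ for $y$ gives the claim. □

**Lemma 7.** *For every measurable $F:\mathbb R^k\to[0,1]$, $\int FQ\le8\int Ff+e^{-\Lambda}$.*

Proof. *A joint distribution.* Take $\theta\sim\mathcal N(0,I/s^2)$ and $x=\theta+G$, and reweight their joint distribution by $e^{\varphi(x)}/\mathcal Z$. Under the resulting measure, $z=s^2\theta$ has density $Q$. The total mass is at least 1 by Lemma 6. The integral of $e^{h(x)}$, and hence also the total mass, is at most $\mathbb Ee^{2\sqrt2h(G)}\le e^\Lambda$.

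Normalize this measure to have mass 1, and put $\kappa=1/(s^2+1)$. Then $x$ has density proportional to $e^{\varphi(x)-(1-\kappa)\|x\|^2/2}$. We can represent
$$\theta=\kappa x+\sqrt{\kappa/2}\,(G_1+G_2),$$
where $G_1,G_2$ are standard Gaussians independent of each other and of $x$.

Define $\Delta_x(w)=\varphi(x-w)-\varphi(x)+\langle w,\nabla\varphi(x)\rangle$. This is convex in $w$ and lies between 0 and $2h(w)$. With $y=x-\theta$, two applications of convexity give
$$\varphi(y)+\langle\theta,\nabla\varphi(y)\rangle\ge2\varphi(x-\theta)-\varphi(x-2\theta)\ge\varphi(x)-\Delta_x(2\theta).$$
Also $\gamma_s(z-u)\ge e^{-1}\gamma_s(z)e^{\langle\theta,u\rangle}$ for $u\in K$. By Jensen's inequality,
$$f(z)\ge Q(z)\,e^{-1-\mathcal D(\theta)},\qquad \mathcal D(\theta):=\mathbb E[\Delta_x(2\theta)\mid\theta].$$
Thus $Q\le8f$ wherever $\mathcal D\le1$. It remains to bound the probability that $\mathcal D>1$.

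*Splitting the noise.* Let $r=6\sqrt{\kappa/2}$. The vector $2\theta$ is the average of $6\kappa x$, $rG_1$ and $rG_2$. By convexity and symmetry,
$$\mathcal D(\theta)\le\tfrac13\mathbb E[12\kappa h(x)\mid\theta]+\tfrac23\mathbb E[\Delta_x(rG_1)\mid\theta].\tag{7}$$
Condition on $\theta'=\kappa x+\sqrt{\kappa/2}\,G_2$. The conditional density $\nu$ of $x$ is proportional to $e^{\varphi(x)-\|x-\mu\|^2/(2v)}$, where $v=1/(1+\kappa)$ and $\mu$ depends on $\theta'$. Define the nonnegative convex function $\Gamma(w)=\mathbb E_\nu\Delta_x(w)$.

The variable $G_1$ is independent of $(x,\theta')$, and $\theta$ is a function of $(\theta',G_1)$. Hence
$$\mathbb E[\Delta_x(rG_1)\mid\theta]=\mathbb E[\Gamma(rG_1)\mid\theta].\tag{8}$$

*Two bounds on $\Gamma$.* Fix $\theta'$. Integration by parts gives $\mathbb E_\nu\nabla\varphi(x)=\mathbb E_\nu(x-\mu)/v$. Therefore
$$\Gamma(w)-\frac{\|w\|^2}{2v}=\mathbb E_\nu\ln\frac{\nu(x-w)}{\nu(x)}\le0,$$
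and so $\Gamma(w)\le\|w\|^2$.

Next, the function $\Theta(t)=\ln\mathbb Ee^{\varphi(\mu+tG)-\varphi(\mu)}$ is convex and nonnegative, with $\Theta(4)\le\Lambda$. Its slopes on $[0,2]$ are therefore at most $\Lambda/2$. By Jensen's inequality,
$$\mathbb E\,\Gamma(2rG)\le\ln\mathbb E_{x\sim\nu,\,G}\,e^{\varphi(x-2rG)-\varphi(x)}=\Theta\big(\sqrt{v+4r^2}\big)-\Theta(\sqrt v)\le2r^2\Lambda .$$

*Concentration.* By Markov's inequality, the set $A=\{g:\Gamma(2rg)\le4r^2\Lambda\}$ has Gaussian measure at least $1/2$. For $g\in A$,
$$\Gamma(rG)\le\tfrac12\Gamma(2rg)+\tfrac12\Gamma(2r(G-g))\le2r^2\Lambda+2r^2\|G-g\|^2 .$$
Since $8r^2=144\kappa$, Lemma 1 gives $\mathbb Ee^{\Gamma(rG)/(144\kappa)}\le2e^{\Lambda/4}$ for every $\theta'$.

Combining this with (7), (8), Jensen's inequality, and $\mathbb Ee^{h(x)}\le e^\Lambda$, we obtain $\mathbb Ee^{\mathcal D/(144\kappa)}\le2e^\Lambda$. Now $1/(144\kappa)\ge6\Lambda$, so $\mathbb P(\mathcal D>1)\le2e^{-5\Lambda}$. Undoing the normalization, the integral of $Q$ over $\{\mathcal D>1\}$ is at most $2e^{-4\Lambda}\le e^{-\Lambda}$. □

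We now prove both parts of the proposition. Define
$$\Phi_1(z)=\mathbb P(z+sG\in E),\qquad \Phi(u)=\mathbb P(u+\sigma G\in E)=\int\Phi_1(z)\gamma_s(z-u)\,dz .$$
Write $p=p_\varphi(E)=\mathbb E\Phi(U)=\int\Phi_1f$ and $\bar p=p+e^{-\Lambda}$.

**Part (b).** The indicator of $\|\xi\|_\infty\ge T$ is at most the sum of $e^{\langle v,\xi\rangle-T^2}$ over the $2k$ vectors $v=\pm Te_i$. By Lemmas 6 and 7, the probability in question is at most
$$2ke^{-T^2/2}\int\Phi_1Q\le16ke^{-T^2/2}\,\bar p .$$

**Part (a).** We first bound $\mathcal I:=\mathbb E|\langle\nabla\Phi(U),\xi\rangle|$. We have $\nabla\Phi_1(z)=s^{-1}\mathbb E[G\,\mathbf 1_E(z+sG)]$. Project onto any unit vector and split the Gaussian at $\sqrt{2\Lambda}$. This shows that
$$\|\nabla\Phi_1\|\le s^{-1}\big(\sqrt{2\Lambda}\,\Phi_1+e^{-\Lambda}\big)\le\Phi_1+e^{-\Lambda}.$$
Since $|t|\le\cosh t$, Lemma 6 gives $\mathbb E[|\langle v,\xi\rangle|\gamma_s(z-U)]\le2\|v\|Q(z)$ for every $v$. Applying Lemma 7 with $F=\Phi_1$ and with $F=1$,
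$$\mathcal I\le\int\mathbb E\big[|\langle\nabla\Phi_1(z),\xi\rangle|\,\gamma_s(z-U)\big]dz\le2\int(\Phi_1+e^{-\Lambda})Q\le20\bar p.\tag{9}$$

We may assume that $\varphi_0,\varphi_1$ are smooth with bounded Hessians. Indeed, convolution with a narrow Gaussian preserves admissibility and the bound $\omega$. As the width tends to zero, the functions converge uniformly and their gradients converge almost everywhere. Since $\Phi$ is bounded and continuous, the probabilities converge as well.

For smooth admissible $\varphi$, let $H=\nabla^2\varphi(Y)\succeq0$. The gradient of the log-density of $Y$ is $-\xi$. So, for every bounded smooth vector field $w$ with bounded derivatives,
$$\mathbb E\operatorname{div}w(Y)=\mathbb E\langle w(Y),\xi\rangle.\tag{10}$$

Write $\nabla^2\Phi=\Sigma-\Phi I/\sigma^2$, where $\Sigma(u)=\sigma^{-2}\mathbb E[GG^\top\mathbf 1_E(u+\sigma G)]\succeq0$. The Cauchy–Schwarz inequality gives $\nabla\Phi\nabla\Phi^\top\preceq\Phi\Sigma$. From here on, $\Phi$, $\nabla\Phi$ and $\Sigma$ are evaluated at $U$. Put
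$$\beta=\mathbb E\operatorname{tr}(\Sigma H),\qquad \tau=\sigma^{-2}\,\mathbb E[\Phi\operatorname{tr}H].$$

Applying (10) to the field $\nabla\Phi(U)$ gives $\beta\le\tau+\mathcal I$. Applying it to $\Phi(U)U$ gives
$$\sigma^2\tau=\mathbb E[\Phi\langle U,\xi\rangle]-\mathbb E[\nabla\Phi^\top HU].$$
Since $\langle U,\xi\rangle\le h(Y)$, the first term is at most
$$2\Lambda p+\mathbb Ee^{h(Y)-2\Lambda}\le\sigma^2\bar p .$$
For the second, $|\nabla\Phi^\top HU|^2\le\Phi\operatorname{tr}(\Sigma H)\cdot(\Lambda/8)\operatorname{tr}H$. Its absolute value is therefore at most
$$\sqrt{(\Lambda/8)\,\sigma^2\beta\tau}\le\sigma^2(\beta+\tau)/4 .$$
Thus $\tau\le\bar p+(\beta+\tau)/4$. Together with $\beta\le\tau+\mathcal I$, this gives
$$\beta+\tau\le4\bar p+2\mathcal I.\tag{11}$$

Finally, let $\psi=\varphi_1-\varphi_0$, and consider the admissible functions $\varphi_t=\varphi_0+t\psi$ for $t\in[0,1]$. Differentiating under the integral,
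$$\frac{dp}{dt}=\operatorname{Cov}(\psi(Y),\Phi)+\mathbb E\langle\nabla\Phi,\nabla\psi(Y)\rangle .$$
The covariance is at most $2\omega p$ in absolute value. By (10) applied to $\psi(Y)\nabla\Phi(U)$, the second term equals
$$\mathbb E\Big[\psi(Y)\Big(\langle\nabla\Phi,\xi\rangle-\operatorname{tr}(\Sigma H)+\sigma^{-2}\Phi\operatorname{tr}H\Big)\Big].$$
Using (9) and (11),
$$\Big|\frac{d\bar p}{dt}\Big|\le\omega\,(2p+\mathcal I+\beta+\tau)\le\omega\,(6\bar p+3\mathcal I)\le66\,\omega\,\bar p .$$
Integrating the derivative of $\ln\bar p$ over $[0,1]$ proves (a). □

### Proof of Lemma 4

Let $C_i=|\sum_jg_{j,i}|$. These variables are independent, with $\mathbb EC_i^2=n$ and $\mathbb EC_i^4\le3n^2$. Hölder's inequality gives $\mathbb EC_i\ge\sqrt{n/3}$. For $t\ge0$, nonnegativity gives $\mathbb Ee^{-tC_i}\le\exp(-t\,\mathbb EC_i+t^2n/2)$. Optimizing over $t$, the first condition of typicality fails with probability at most
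$$\exp\big(-k_0(1/\sqrt3-1/2)^2/2\big)\le e^{-k_0/400}=e^{-n}.$$

For the second condition, fix $I$ with $|I|\le2B$ and $v\in\{\pm1\}^{k_0}$. The quantity $\langle v,\sum_{j\in I}g_j\rangle$ is a sum of at most $2Bk_0$ independent signs. By Hoeffding's inequality [8], it exceeds $k_0\sqrt n/8$ with probability at most $\exp(-k_0n/(256B))=e^{-4k_0}$. There are at most $2^{n+k_0}$ pairs $(I,v)$, so the second condition fails with probability at most $e^{-n}$. Since $n\ge L$, the total failure probability is at most $2\delta$. □
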